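# Simpler Massively Parallel Triangle Counting in $O(1)$ Rounds and $O(m\alpha)$ Total Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a simpler proof of a theorem of Liu and Seshadhri [LS24]. For any constant $\delta>0$, the triangles of a simple graph with $n$ vertices, $m$ edges and arboricity $\alpha$ can be listed and counted exactly in $O(1/\delta)$ MPC rounds, with $O(n^\delta)$ space per machine and $O(m\alpha)$ total space. The original proof copies and partitions adjacency lists, and bounds the size of the copies by the Chiba–Nishizeki inequality. We need neither step. Every edge runs the same number of constant-size tests, at most $2\alpha$, so dividing the work among the machines is a matter of integer division. The algorithm is deterministic and is not told $\alpha$. The only result we cite without proof is parallel sorting.

## 1 Introduction

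We revisit exact triangle counting in the Massively Parallel Computation (MPC) model. The input is a simple undirected graph $G=(V,E)$, and the task is to list and count the triples of pairwise adjacent vertices. In the MPC model [KSV10, GSZ11, BKS13], the edges are spread over machines that are each too small to hold the graph. The costs are the number of rounds, the space per machine and the total space.

For graphs of arboricity $\alpha$, Biswas et al. [BEL+22] solved the problem in $O(\log\log n)$ rounds with $O(n^\delta)$ space per machine and $O(m\alpha)$ total space, for any constant $\delta>0$. Liu and Seshadhri [LS24] reduced the number of rounds to $O(1/\delta)$, and theirs is the simplest earlier proof of this bound that we know. They give each edge a copy of the adjacency list of its lower-degree endpoint. An inequality of Chiba and Nishizeki [CN85] shows that the copies have total size $O(m\alpha)$. The copies vary in length and multiplicity, so a separate procedure creates them and cuts them into pieces that fit on machines.

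We prove the same theorem with a uniform schedule. Order the vertices by decreasing degree, and order the edges by their later endpoint. Let the first vertex handle the first $\alpha$ edges, the second vertex the next $\alpha$, and so on, *whether or not it is incident to them*. Since $i$ vertices span at most $\alpha i$ edges, the vertex that handles an edge comes no later than that edge's later endpoint. It therefore has at least as many neighbors as that endpoint, and one test per neighbor is enough. The algorithm uses an easily computed number $\beta\le\alpha$ in place of $\alpha$.

To our knowledge this schedule is new, but the other ingredients are not. Degree orderings for triangle listing go back to [CN85, SW05, Lat08] and were used in MapReduce in [Coh09, SV11]. A sorted array of degree-oriented edges appears, for example, in [Pol15]. Answering queries by sorting them together with the data is standard [GSZ11, BEL+22], and is also how [LS24] checks for the third edge of a triangle.

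## 2 Preliminaries

**Definition 2.1 (Arboricity).** The ***arboricity*** $\alpha$ of $G$ is the least number of forests whose union contains every edge of $G$.

**Definition 2.2 (MPC Model).** Machines numbered $1,\dots,M$ each have $S$ words of memory, where a word has $O(\log n)$ bits. In a round, each machine computes locally and then sends and receives at most $S$ words. The ***total space*** is $M\cdot S$.

We assume that $V=\{1,\dots,n\}$, and that $n$ and $m\ge1$ are known. We take $\delta\le1$, since larger constants follow from the case $\delta=1$. Our machines have $S=O(s)$ words, where
$$s=\min(\lceil n^\delta\rceil,\,2m)\ge2 .$$
The edges start out partitioned arbitrarily among the first $M_0$ machines. Usually $M_0=O(m/s)$, but we allow any $M_0=O(m\alpha/s)$.

Isolated vertices do not appear in the input, and we ignore them. Each edge $\{u,v\}$ gives two ***arcs***, $(u,v)$ and $(v,u)$. The first vertex of an arc is its ***tail***.

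## 3 $O(1)$ Round Exact Triangle Counting

Rename the vertices $1,2,\dots$ so that $\deg(1)\ge\deg(2)\ge\cdots$. Write each edge with its larger name first, and list the edges in lexicographic order:
$$e_1<e_2<\dots<e_m,\qquad e_j=(v_j,u_j),\quad v_j>u_j .$$
Define
$$\beta=\max_{1\le j\le m}\lceil j/v_j\rceil .$$
Two of the edges of any triangle have the same first vertex. The following lemma bounds the distance between them in the list.

**Lemma 3.1.** *We have $\beta\le\alpha$. Moreover, if $j'<j$ and $v_{j'}=v_j$, then $j-j'<\deg(\lceil j/\beta\rceil)$.*

*Proof.* The edges $e_1,\dots,e_j$ lie within $\{1,\dots,v_j\}$, where a forest has fewer than $v_j$ edges. So $j\le\alpha v_j$ for every $j$, which gives $\beta\le\alpha$.

If $v_{j'}=v_j$, then $e_{j'},\dots,e_j$ all contain $v_j$, so $j-j'<\deg(v_j)$. The definition of $\beta$ gives $\lceil j/\beta\rceil\le v_j$, and hence $\deg(v_j)\le\deg(\lceil j/\beta\rceil)$. ∎

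Algorithm 1 uses two standard primitives. Both act on records of $O(1)$ words held by $P$ machines, with $O(s)$ records on each. Both are deterministic, and take $O(\log_s(Ps))$ rounds and $O(s)$ space on each of these machines.

1. **MPC-Sort** lays the records out in sorted order and tells each record its position. This is Goodrich's theorem [Goo99]: $N$ items spread evenly over $P$ machines can be sorted deterministically in $O(\log N/\log(h+1))$ rounds, where $h=\Theta(N/P)$, with $O(h)$ memory per machine and $O(h)$ communication per machine per round. To apply it, pad every machine to the same number $\Theta(s)$ of records with dummies that sort last.

2. **MPC-Lookup** takes a table of (key, value) entries and a collection of query keys. Each query receives the largest value stored under its key, or $\bot$ if there is none. Appendix A derives this from MPC-Sort.

---

**Algorithm 1** Triangle Counting with a Uniform Schedule

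**Input:** A simple graph $G$ and a constant $\delta>0$.
**Output:** The triangles of $G$ and their number.

1. For every vertex $v$, label the arcs with tail $v$ by $1,\dots,\deg(v)$.
2. Rename the vertices in order of nonincreasing degree.
3. Sort the edges into $e_1,\dots,e_m$ and compute $\beta$.
4. For every arc, with tail $i$ and label $k$, and every $r\in\{0,\dots,\beta-1\}$, run in parallel:

   **Test$(i,k,r)$.** Let $j=\beta i-r$. If $e_j$ and $e_{j-k}$ exist, $v_j=v_{j-k}$, and $(u_j,u_{j-k})$ is an edge, report $\{v_j,u_j,u_{j-k}\}$.
5. Return the reports and their number.

---

We now describe how the machines carry out each line.

*Line 1.* Sort the $2m$ arcs by tail. The arc at position $p$ looks up the largest position $q$ of an arc with the same tail, and takes the label $q-p+1$. We call it arc $p$ from now on.

*Line 2.* Each vertex is the tail of exactly one arc with label $1$. That arc looks up the largest label at its tail, which is the degree. Sort these arcs by nonincreasing degree, and let their positions be the new vertex names. Every arc then looks up the new names of its ends, keeping the old names for the output.

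*Line 3.* Sort the arcs $(v,u)$ with $v>u$. To obtain $\beta$, store all the numbers $\lceil j/v_j\rceil$ under one key and look it up.

*Line 4.* Let $M=\max(M_0,\lceil 2m\beta/s\rceil)$, and send $\beta$ and $M$ down an $s$-ary tree to machines $1,\dots,M$. Give the test for arc $p$ and offset $r$ the number $t=\beta(p-1)+r$, so that $0\le t<2m\beta$. It runs on machine $\lfloor t/s\rfloor+1$. Thus each machine determines its at most $s$ pairs $(p,r)$ from its own number. A test makes four lookups: the tail and label of arc $p$, the edge $e_j$, the edge $e_{j-k}$, and the pair $(u_j,u_{j-k})$ in the edge list. If any answer is $\bot$, it reports nothing.

*Line 5.* Sort the reports and look up the largest position. The count is $0$ if there is none.

**Theorem 3.2.** *Let $\delta>0$ be a constant, and let $G$ be a simple graph with $n$ vertices, $m$ edges and arboricity $\alpha$. Algorithm 1 lists every triangle of $G$ exactly once and returns their number. It is deterministic, does not need to know $\alpha$, and uses $O(1/\delta)$ MPC rounds, $O(n^\delta)$ space per machine and $O(m\alpha)$ total space.*

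*Proof.* Every report is a triangle, because the test has checked all three edges. Conversely, take a triangle $v>u>w$, and let $e_j=(v,u)$ and $e_{j'}=(v,w)$, so that $j'<j$. Any report satisfies $v_j>u_j>u_{j-k}$ for its own indices $j$ and $k$. Hence Test$(i,k,r)$ reports this triangle if and only if $\beta i-r=j$ and $k=j-j'$. Since $0\le r<\beta$, these equations have the unique solution
$$i=\lceil j/\beta\rceil,\qquad r=\beta i-j,\qquad k=j-j' .$$
By Lemma 3.1, $1\le k<\deg(i)$. So exactly one arc has tail $i$ and label $k$, and the triangle is reported exactly once.

The algorithm uses $M$ machines with $O(s)=O(n^\delta)$ words each. Since $\beta\le\alpha$, the total space is $O(Ms)=O(m\alpha)$. The communication consists of one broadcast and a constant number of sorts and lookups, each taking $O(\log_s(Ms))$ rounds. This is $O(1/\delta)$ by the choice of $s$, because $m\alpha\le\min(n^3,m^2)$. ∎

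### 3.1 Comparison with the Earlier Proof

The proof in [LS24] rests on six MPC primitives and two further steps. We use two primitives and avoid both steps.

The first step is the replication of adjacency lists. It counts, for each vertex $u$, the number $c_u$ of edges whose lower-degree endpoint is $u$. It then makes $c_u+c_v$ copies of each edge $\{u,v\}$, tags and sorts the copies, and partitions the result. These multiplicities vary and can exceed the memory of a machine, so an implementation must also work out where each copy is made. Algorithm 1 has no such allocation problem, because the location of every test is a function of $s$, $\beta$ and its number. The cost is the sort of the vertices in Line 2, the maximum in Line 3, and some tests that find no pair of edges to check.

The second step is the Chiba–Nishizeki inequality, which [LS24] proves by rooting and orienting a forest decomposition and charging edges to vertices. Here the number of tests is $2m\beta$ by construction, and arboricity enters only through the edge count $j\le\alpha v_j$. We never use the inequality, although it follows from the same observation:
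$$\sum_{\{u,v\}\in E}\min(\deg(u),\deg(v))=\sum_{j=1}^m\deg(v_j)\le\sum_{j=1}^m\deg(\lceil j/\beta\rceil)\le2m\beta\le2m\alpha .$$

## 4 Open Questions

If the list of triangles must be stored, total space $O(m\alpha)$ cannot be improved in general, since a complete graph has $\Theta(m\alpha)$ triangles. This obstacle does not apply to counting alone. Liu and Seshadhri ask what can be done in $O(1)$ rounds, even approximately, with no assumption on sparsity or on the number of triangles. Our argument makes no progress on that question.

## A Implementation of MPC-Lookup

We include the standard argument, which is a base-$s$ version of the scan in [HS86].

Sort the entries and queries together by key. Within a key, put the entries first, in increasing order of value. Consider the nearest entry to the left of a query. If it has the query's key, its value is the answer. Otherwise, or if there is no such entry, the answer is $\bot$. It therefore suffices for each machine $x$ to learn the rightmost entry $z$ stored on machines $1,\dots,x-1$, if there is one.

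In round $\ell=0,1,\dots,\lceil\log_sP\rceil-1$, every machine $y$ sends the rightmost entry it has seen, if any, to those machines $y+cs^\ell$ with $1\le c<s$ that exist. Entries carry their positions, and a machine keeps only the rightmost of those it has received. Each machine sends and receives fewer than $s$ records per round.

Entries move only to the right, so no machine before $x$ ever sees an entry to the right of $z$. Such a machine therefore forwards $z$ in every round once it has it. Suppose $z$ starts on machine $y$, and write $x-y=\sum_\ell c_\ell s^\ell$ in base $s$. Then a copy of $z$ advances by $c_\ell s^\ell$ in round $\ell$ and reaches $x$, where it is the rightmost entry received.

Finally, each query carries the number of the machine that asked it, and one more round returns the answers. Every machine holds $O(s)$ queries and asked $O(s)$ queries, so this round also respects the space bound. ∎
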